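\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\def\bw{\bm{w}}
\def\bu{\bm{u}}
\def\bv{\bm{v}}
\def\bx{\bm{x}}
\def\bz{\bm{z}}
\def\bg{\bm{g}}
\def\ba{\bm{a}}
\def\be{\bm{e}}
\def\xSp{\mathcal{X}}
\def\cC{\mathcal{C}}
\def\E{\mathbb{E}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sequential Learning Is Compression:\\ Optimal Sample Sizes for Every Model of Slow Change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence of $T$ learning problems in dimension $d$ is considered, in which fresh samples are drawn to keep the excess risk below $\epsilon$ at every time. The smallest total number of samples is determined for every model of slow change, that is, for every set of paths that the minimizers might follow with steps of size $O(\sqrt{\epsilon})$. For linear regression with unit noise, this number is of order $(H+\sqrt{d}\,T)/\epsilon$, where $H$ is the metric entropy of the set of paths. There are no logarithmic factors, and the upper and lower bounds evaluate $H$ at radii arbitrarily close to $\sqrt{2\epsilon}$. The upper bound extends to smooth strongly convex losses, and the algorithm meets the target even when the model is wrong. The term $\sqrt{d}\,T$ is the price of this protection, and it shrinks by an explicit factor when a bound on the change is known. The result follows from an equivalence that holds path by path: every code for paths yields a sampling rule, and every sampling rule, however adaptive, yields a code. Consequences include the optimal budget under fixed and per-sample costs, a rule that competes with every member of a countable family of rules, and an efficient rule that adapts to all rotation-invariant models when $T\le d$.
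\end{abstract}

\section{Introduction}

Consider a learner who faces, at each time $n=1,\ldots,T$, the problem
\begin{equation}
\min_{\bw\in\xSp}\left\{f_n(\bw)\triangleq\E_{\bz\sim p_n}[\ell(\bw,\bz)]\right\}
\end{equation}
with $\xSp\subset\mathbb{R}^d$ and an unknown distribution $p_n$. Let $\bw_n^*$ be the minimizer. The learner draws $K_n$ samples from $p_n$ and must output a point $\bw_n$ with
\begin{equation}
\label{target}
\E[f_n(\bw_n)]-f_n(\bw_n^*)\le\epsilon\qquad\text{for every }n.
\end{equation}
We call a rule for choosing $K_n$ and $\bw_n$ a \emph{tracker}, and we write $N\triangleq\E\sum_nK_n$.

Wilson, Bu and Veeravalli \cite{WBV}, continuing \cite{WVN}, study this problem under the model
\begin{equation}
\label{change}
\|\bw_n^*-\bw_{n-1}^*\|\le\rho\qquad\text{for every }n.
\end{equation}
They estimate $\rho$ and derive sample sizes that achieve \eqref{target} asymptotically. They observe that these sample sizes can be far too large, and they propose a numerical method for planning under a budget. The question behind their work is how much data a changing environment really demands. The number $\rho$ cannot answer it alone. A minimizer that goes around a circle and one that keeps moving in new directions may have the same speed, and one expects the first to be much cheaper to follow.

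We answer the question for every model of slow change. A \emph{model} is any set $\cC$ of paths $\bw^*=(\bw_1^*,\ldots,\bw_T^*)$. Its metric entropy $H(\cC,r)$ is the logarithm of the number of paths needed to approximate each member of $\cC$ to within $r$ at all times. Take linear regression with noise level $s$, where \eqref{target} asks for root mean square error at most $\delta\triangleq\sqrt{2\epsilon}$. Suppose that the paths in $\cC$ satisfy \eqref{change} with $\rho\le\delta$. Let $N^*(\cC)$ be the least worst-case value of $N$ on $\cC$, among trackers that achieve \eqref{target} on all paths. A special case of Theorem~\ref{thm:main} states that for every $\gamma\in(0,1)$,
\begin{equation}
\label{headline}
c_\gamma\frac{s^2}{\epsilon}\Big(H\big(\cC,(1+\gamma)\delta\big)+\sqrt{d}\,T\Big)\;\le\;N^*(\cC)\;\le\;C_\gamma\frac{s^2}{\epsilon}\Big(H\big(\cC,(1-\gamma)\delta\big)+\sqrt{d}\,T\Big).
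\end{equation}
The constants depend only on $\gamma$. The model need not be convex, stationary or Markov. Thus each bit in the description of the path costs about $s^2/\epsilon$ samples, and the only other expense is that of checking the current solution.

Behind \eqref{headline} are two reductions. Theorem~\ref{thm:upper} turns any code for paths into a tracker whose sample count on each path is controlled by the code length of that path. Theorem~\ref{thm:converse} turns any tracker into a code whose length on each slow path is controlled by the sample count on that path. The second reduction rests on the fact that a successful tracker always knows approximately which distribution it will sample next, so that it can be run on data it generates itself. Two obstacles have to be overcome. A tracker may sample most heavily just when its error is large, and \eqref{target} controls each time separately while $H$ concerns all times together. We handle the first with two copies of the tracker that generate data for each other, and the second with an amplification lemma that avoids a union bound over time.

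\subsection{Related Work}

Most work on learning under drift fixes the data rate and bounds the error under one particular model, such as bounded speed \cite{HL,CDH} or a variation budget \cite{BGZ}. Adaptive window methods \cite{MU,HW} remove the need to know the amount of drift, again at a fixed data rate. The choice of when to pay for observations has been studied for scalar Gauss--Markov processes with known parameters \cite{DS,IKL}.

In \textit{lifelong learning} \cite{BBV,CLV,WZV}, the learner chooses sample sizes so as to solve every task in a sequence, assuming that the tasks share a representation. The algorithms there try the current representation and retrain when it fails. We borrow this pattern in Section~\ref{sec:efficient}. The general bounds in \cite{WZV} are upper bounds that combine covering numbers with an eluder dimension.

Entropy is known to govern minimax and cumulative risk for a fixed distribution \cite{YB,HO}. It also governs the bit rate needed for \textit{remote state estimation} \cite{LM}, where an encoder observes the state and chooses what to send. Our learner has no encoder and receives only noisy samples. The link between causal squared error and information goes back to Duncan \cite{Duncan}, and the first step of Theorem~\ref{thm:converse} is in that spirit.

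Several of our tools are standard. Lemma~\ref{lem:ew} is the exponential weights argument \cite{CBL}, with a quadratic surrogate as in \cite{EK}. That testing a regression vector takes about $\sqrt{d}$ samples, while estimating it takes about $d$, is known \cite{ITV,KV}, and such tests have been used as stopping rules for a single estimation problem \cite{CEGN}. Lemma~\ref{lem:stop} and Theorem~\ref{thm:monitor} adapt these ideas.

To summarize, we know of no earlier result that determines the number of samples needed for \eqref{target} under a general model of change, or that converts an arbitrary sampling rule into a code.

\subsection{Paper Outline}

Section~\ref{sec:upper} builds trackers from codes, and Section~\ref{sec:converse} builds codes from trackers. Section~\ref{sec:main} combines the two and proves the main theorem. Section~\ref{sec:ext} treats selection among trackers, large changes, and efficient computation. Section~\ref{sec:examples} evaluates the main theorem on examples.

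\section{From Codes to Trackers}
\label{sec:upper}

\subsection{Assumptions}

Let $\xSp$ be the closed ball of radius $R$ about the origin. The distributions $p_1,\ldots,p_T$ are fixed in advance. A tracker may be randomized and has outputs in $\xSp$. At time $n$ it draws independent samples from $p_n$, possibly none, and decides when to stop from everything it has seen. In \cite{WBV}, $K_n$ is fixed before time $n$. Our upper bounds use the extra freedom, and our lower bounds cover both kinds of rule.

We set $\bw_0^*=\bm{0}$, and say that a path \emph{has change at most $\rho$} if \eqref{change} holds for $1\le n\le T$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants, and $c_\gamma$ and $C_\gamma$ may depend on $\gamma$.

For the upper bounds we suppose the following.
\begin{itemize}
\item[\textbf{A.1}] Each $f_n$ is $m$-strongly convex with $M$-Lipschitz gradient on $\mathbb{R}^d$, and its unconstrained minimizer $\bw_n^*$ lies in $\xSp$.
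\item[\textbf{A.2}] There is a constant $\sigma\ge2MR$ such that, for $\bw\in\xSp$ and $\bz\sim p_n$, the noise $\bm{\xi}=\nabla_{\bw}\ell(\bw,\bz)-\nabla f_n(\bw)$ satisfies
\[
\E\,e^{\ip{\ba}{\bm{\xi}}}\le e^{\sigma^2\|\ba\|^2/2}\qquad\text{whenever }\|\ba\|\le1/\sigma.
\]
\end{itemize}

\emph{Remarks:} The constants $m$, $M$ and $\sigma$ are known, and $\kappa\triangleq M/m$. Assumption A.2 implies that $\bm{\xi}$ has mean zero and covariance at most $\sigma^2\bm{I}$, so $\sigma^2$ measures the noise in one direction. It also gives $\|\nabla f_n\|\le\sigma$ on $\xSp$. We assume that $\epsilon\le2MR^2$, since otherwise every point of $\xSp$ meets the target. Hence $\sigma^2/(m\epsilon)\ge1$.

We use one result on stochastic gradient descent (SGD). For an $m$-strongly convex function on a closed convex set, with unbiased gradients of second moment at most $G^2$, a weighted average of $K$ projected SGD iterates has expected suboptimality at most $2G^2/(m(K+1))$ \cite[Sec.~3.2]{LSB}. If $V$ is a subspace of dimension $k$ and the gradients are projected onto $V$, then the output $\bv$ of this method on $\xSp\cap V$ satisfies
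\begin{equation}
\label{sgd}
\E f_n(\bv)-\min_{\xSp\cap V}f_n\le\frac{2(k+1)\sigma^2}{mK}.
\end{equation}

The \emph{tube} of radius $r$ about a path is
\[
B(\bw^*,r)\triangleq\Big\{\bu\in\xSp^T:\max_n\|\bu_n-\bw_n^*\|\le r\Big\}.
\]
Thus $H(\cC,r)$ is the logarithm of the least number of such tubes, centered in $\xSp^T$, that cover $\cC$. A \emph{code} is a probability measure $Q$ on $\xSp^T$. The \emph{code length} of a path at accuracy $r$ is
\[
L_Q(\bw^*,r)\triangleq-\log Q\big(B(\bw^*,r)\big).
\]
If $Q$ is uniform on the centers of a smallest cover, then $L_Q(\bw^*,r)\le H(\cC,r)$ for all $\bw^*\in\cC$.

\subsection{Learning With a Code}

We maintain a probability measure $\mu$ on paths, initially $Q$. Let $\eta=m/(3\sigma^2)$. An \emph{update at time $n$} forms the \emph{query} $\bv=\int\bu_n\,d\mu(\bu)$, draws a fresh sample $\bz\sim p_n$, and sets $\bg=\nabla_{\bw}\ell(\bv,\bz)$. It then replaces $\mu$ by
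\[
d\mu'(\bu)=\frac{1}{Z}\exp\Big\{-\eta\ip{\bg}{\bu_n-\bv}-\frac{\eta m}{2}\|\bu_n-\bv\|^2\Big\}\,d\mu(\bu),
\]
where $Z$ is the normalizing constant.

\begin{lem}
\label{lem:ew}
Suppose that a procedure makes a bounded number of updates, and decides from past observations whether and at which time to make the next one. Let $n_i$ and $\bv_i$ be the time and the query of update $i$. For every fixed probability measure $\nu$ on $\xSp^T$,
\[
\E\sum_i\Big(f_{n_i}(\bv_i)-\int f_{n_i}(\bu_{n_i})\,d\nu(\bu)\Big)\le\frac{3\sigma^2}{m}\KL{\nu}{Q}.
\]
\end{lem}

\begin{proof}
We may assume that the divergence is finite. Condition on the past before an update. Write $\bx=\bu_n-\bv$ and $t=-\eta\ip{\nabla f_n(\bv)}{\bx}$. Since $\|\bx\|\le2R$, we have $|t|\le\eta\sigma\|\bx\|\le1/3$. By A.2, the identity $\eta m=3\eta^2\sigma^2$, and the inequality $e^{t-t^2}\le1+t$ for $t\ge-1/2$,
\[
\E Z\le\int e^{t-\eta^2\sigma^2\|\bx\|^2}d\mu\le\int e^{t-t^2}d\mu\le\int(1+t)\,d\mu=1.
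\]
Hence $\E\log Z\le0$. Next,
\[
\KL{\nu}{\mu'}-\KL{\nu}{\mu}=\log Z+\eta\int\Big(\ip{\bg}{\bx}+\frac{m}{2}\|\bx\|^2\Big)d\nu.
\]
By strong convexity, the conditional expectation of the right side is at most $\eta\int(f_n(\bu_n)-f_n(\bv))\,d\nu$. Sum over the updates and use the nonnegativity of the final divergence.
\end{proof}

\subsection{Deciding When to Stop}

Fix $\beta\in(0,1/12]$ and let $A=12/\beta^4$. Define
\[
b_0=\Big\lceil\frac{A\sigma^2\sqrt{d}}{m\epsilon}\Big\rceil,\qquad b_{j+1}=\lceil(1+\beta)b_j\rceil,
\]
so that $b_{j+1}\le(1+2\beta)b_j$. Let $J$ be the first index with $b_J\ge\sqrt{d}\,b_0$.

At time $n$, the \emph{stopping rule} runs rounds $j=j_0,j_0+1,\ldots$, where $j_0\le J$ is chosen from the past. In a round $j<J$ it receives a candidate $\bv\in\xSp$, computed in any way from the data seen so far. It forms two averages $\bar{\bg}$ and $\bar{\bg}'$, each of $b_j$ fresh gradients at $\bv$. If
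\[
\hat{q}\triangleq\frac{\ip{\bar{\bg}}{\bar{\bg}'}}{2m}\le(1-2\beta)\epsilon,
\]
then it accepts and outputs $\bw_n=\bv$. If round $J$ is reached, it outputs the result of $b_J$ steps of SGD on $\xSp$.

The statistic $\hat{q}$ is unbiased for $q\triangleq\|\nabla f_n(\bv)\|^2/(2m)$, and A.1 gives
\begin{equation}
\label{qsandwich}
q/\kappa\le f_n(\bv)-f_n(\bw_n^*)\le q.
\end{equation}
Call a candidate \emph{good} if $q\le(1-3\beta)\epsilon$, and \emph{bad} otherwise.

\begin{lem}
\label{lem:stop}
The stopping rule achieves \eqref{target}, whatever the candidates are. Conditionally on the past, it rejects a good candidate with probability at most $\beta$.
\end{lem}

\begin{proof}
Let $\bm{\Sigma}\preceq\sigma^2\bm{I}$ be the covariance of a gradient at $\bv$. Conditionally on the past,
\[
\mathrm{Var}(\hat{q})=\frac{1}{4m^2}\Big(\frac{2\nabla f_n(\bv)^\top\bm{\Sigma}\nabla f_n(\bv)}{b_j}+\frac{\mathrm{tr}\,\bm{\Sigma}^2}{b_j^2}\Big)\le\frac{\sigma^2q}{mb_j}+\frac{\sigma^4d}{4m^2b_j^2}\le\frac{\epsilon(q+\epsilon)}{A(1+\beta)^j}.
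\]
By Chebyshev's inequality, a good candidate is rejected with probability at most $2/(A\beta^2)\le\beta$.

If $q>(1-\beta)\epsilon$, then $q-(1-2\beta)\epsilon\ge\beta q$ and $q+\epsilon\le3q$. Chebyshev's inequality now gives
\[
q\cdot\Pr\{\text{accept}\}\le\frac{3\epsilon}{A\beta^2(1+\beta)^j}.
\]
Summing over $j$ and using \eqref{qsandwich}, such candidates contribute at most $6\epsilon/(A\beta^3)=\beta\epsilon/2$ to the excess risk. Accepted candidates with $q\le(1-\beta)\epsilon$ contribute at most $(1-\beta)\epsilon$. By \eqref{sgd}, round $J$ contributes at most $4\epsilon/A\le\beta\epsilon/2$.
\end{proof}

\subsection{Bound on the Number of Samples}

\begin{thm}
\label{thm:upper}
For every code $Q$ and every $\gamma\in(0,1)$, there is a tracker with the following properties. On every sequence of problems satisfying A.1--A.2 it achieves \eqref{target}, and
\[
N\le\frac{\sigma^2}{m\epsilon}\Big(\frac{18\kappa}{\gamma}L_Q(\bw^*,r)+\frac{C}{\gamma^5}\sqrt{d}\,T\Big),\qquad r=\sqrt{\frac{2(1-\gamma)\epsilon}{\kappa M}}.
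\]
Moreover, $K_n\le C_\gamma\sigma^2d/(m\epsilon)$ always.
\end{thm}

\begin{proof}
Use the stopping rule with $\beta=\gamma/12$ and $j_0=0$. In round $j<J$, make $b_j$ updates and submit the average of their queries as the candidate. The measure $\mu$ is never reset. Lemma~\ref{lem:stop} gives \eqref{target}, and the last claim follows from $K_n\le3\sum_{j\le J}b_j\le6b_J/\beta$.

Let $a_{n,j}$ be the probability that round $j$ is reached at time $n$. For $j<J$, let $a'_{n,j}$ be the probability that it is reached and its candidate is bad. Set
\[
S=\sum_n\sum_{j\le J}b_ja_{n,j},\qquad S'=\sum_n\sum_{j<J}b_ja'_{n,j},
\]
so that $N\le3S$. Lemma~\ref{lem:stop} gives $a_{n,j+1}\le a'_{n,j}+\beta a_{n,j}$. Hence $S\le Tb_0+(1+2\beta)(S'+\beta S)$, which implies
\begin{equation}
\label{mostlybad}
S'\ge(1-3\beta)S-Tb_0.
\end{equation}

Write $L=L_Q(\bw^*,r)$, which we may assume is finite. Let $\nu$ be $Q$ conditioned on $B(\bw^*,r)$, so that $\KL{\nu}{Q}=L$. Every path in this tube has excess risk at most $Mr^2/2=(1-\gamma)\epsilon/\kappa$ at all times. In a round with a bad candidate, convexity and \eqref{qsandwich} show that the queries have average excess risk at least $(1-3\beta)\epsilon/\kappa$. All other queries have nonnegative excess risk, and the expected number of updates is at most $S$. Lemma~\ref{lem:ew} therefore yields
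\[
\frac{\epsilon}{\kappa}\big[(1-3\beta)S'-(1-\gamma)S\big]\le\frac{3\sigma^2}{m}L.
\]
Substituting \eqref{mostlybad} and using $(1-3\beta)^2\ge1-\gamma/2$, we obtain $\frac{\gamma}{2}S\le Tb_0+3\kappa\sigma^2L/(m\epsilon)$.
\end{proof}

A poor choice of $Q$ can waste samples, but it cannot break \eqref{target}. It also never costs more, up to the factor $C_\gamma$, than the bound \eqref{sgd} for solving each problem from scratch.

\section{From Trackers to Codes}
\label{sec:converse}

The criterion \eqref{target} concerns each time separately, so the output of a tracker may leave the tube about $\bw^*$ with overwhelming probability. We first show that this kind of accuracy can be upgraded to uniform accuracy, with almost no loss in the radius and no factor of $\log T$.

\begin{lem}
\label{lem:amplify}
For every code $Q_0$ and every $\delta>0$ there is a code $Q$ with the following property. If a path $\bw^*\in\xSp^T$ and a probability measure $\nu$ on $\xSp^T$ satisfy $\int\|\bu_n-\bw_n^*\|^2d\nu\le\delta^2$ for each $n$, then
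\[
L_Q\big(\bw^*,(1+\gamma)\delta\big)\le\frac{7\,\KL{\nu}{Q_0}+2T}{\gamma}\qquad\text{for all }\gamma\in(0,1].
\]
\end{lem}

\begin{proof}
Let $\Lambda=\KL{\nu}{Q_0}<\infty$. Choose $\sigma\ge2R$ such that $b=\sigma^2/\delta^2$ is an integer. Consider the auxiliary problem with $\ell(\bw,\bz)=\frac12\|\bw-\bz\|^2$ and $p_n=\mathcal{N}(\bw_n^*,\sigma^2\bm{I})$. It satisfies A.1--A.2 with $m=M=1$.

Starting from $\mu=Q_0$, run the following procedure. At time $n$, make rounds of $b$ updates. After each round, receive one bit that says whether the average of the round's queries is within $(1+\gamma)\delta$ of $\bw_n^*$. If it is, output that average and move to time $n+1$.

First stop the procedure after a fixed total number of rounds. Let $F$ be the expected number of failed rounds, and let $Y=\E\sum_i\|\bv_i-\bw_{n_i}^*\|^2$. At most $T$ rounds succeed, so Lemma~\ref{lem:ew} gives $\frac12(Y-\delta^2b(T+F))\le3\sigma^2\Lambda$. By convexity, each failed round adds at least $(1+\gamma)^2\delta^2b$ to the sum defining $Y$. Therefore
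\begin{equation}
\label{FY}
(1+2\gamma)F\le Y/\sigma^2\le6\Lambda+T+F,
\end{equation}
and so $F\le(6\Lambda+T)/(2\gamma)$. By monotone convergence these bounds also hold without the limit on the rounds. In particular the procedure ends almost surely, with an output path in $B(\bw^*,(1+\gamma)\delta)$.

Now run the same procedure with each sample drawn from $\mathcal{N}(\bv,\sigma^2\bm{I})$, where $\bv$ is the current query, and with each bit replaced by a fair coin. Let $Q$ be the law of the output path. It depends only on $Q_0$ and $\delta$. By the chain rule and \eqref{FY}, the divergence of the true sequence of samples and bits from the simulated one is
\[
\frac{Y}{2\sigma^2}+(T+F)\log2\le3\Lambda+1.2(T+F)\le\frac{7\Lambda+2T}{\gamma}.
\]
The true output lies in the tube with probability one. By the data processing inequality, the divergence is at least $-\log Q(B(\bw^*,(1+\gamma)\delta))$.
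\end{proof}

For the converse we need only one condition on the data.
\begin{itemize}
\item[\textbf{B.1}] There is a family $\{p_{\bw}:\bw\in\xSp\}$ such that $p_n=p_{\bw_n^*}$ and $\KL{p_{\bw}}{p_{\bw'}}\le\|\bw-\bw'\|^2/(2s^2)$ for all $\bw,\bw'\in\xSp$.
\end{itemize}
When the features satisfy $\E[\bx\bx^\top]\preceq\bm{I}$, this holds for linear regression with Gaussian noise of variance $s^2$, and for logistic regression with $s=2$.

\begin{thm}
\label{thm:converse}
Suppose that B.1 holds. For every tracker, every $\delta>0$ and every integer $\tau\ge1$, there is a code $Q$ with the following property. Let $\bw^*$ be any path with change at most $\rho$ on which the tracker has $\E\|\bw_n-\bw_n^*\|^2\le\delta^2$ for all $n$, and let $N$ be its expected sample count on that path. Then, for all $\gamma\in(0,1]$,
\[
L_Q\big(\bw^*,(1+\gamma)\delta+(\tau-1)\rho\big)\le\frac{1}{\gamma}\Big(\frac{7(\delta+\rho)^2}{s^2}N+2\Big\lceil\frac{T}{\tau}\Big\rceil\Big).
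\]
\end{thm}

\begin{proof}
Run two copies of the tracker with independent internal randomness. At each time the first copy acts and then the second. Denote their outputs by $\bw_n$ and $\bw_n'$, with $\bw_0=\bw_0'=\bm{0}$. We compare two experiments.

In the \emph{true} experiment, both copies receive independent samples from $p_{\bw_n^*}$ at time $n$. In the \emph{simulated} experiment, the first copy receives samples from $p_{\bw'_{n-1}}$ and the second from $p_{\bw_{n-1}}$. Let $\nu$ and $Q_0$ be the laws of $(\bw_1,\ldots,\bw_T)$ in the true and the simulated experiment, respectively. A run that never ends is assigned the zero path. The code $Q_0$ does not depend on $\bw^*$.

By data processing, the chain rule over the successive samples, and the symmetry between the copies,
\[
\KL{\nu}{Q_0}\le2\sum_{n=1}^T\E\Big[K_n\frac{\|\bw'_{n-1}-\bw_n^*\|^2}{2s^2}\Big],
\]
where $K_n$ belongs to the first copy and the expectation is in the true experiment. There the two copies are independent, so each expectation factors. Minkowski's inequality gives $\E\|\bw'_{n-1}-\bw_n^*\|^2\le(\delta+\rho)^2$, and hence
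\[
\KL{\nu}{Q_0}\le\frac{(\delta+\rho)^2}{s^2}N.
\]

Restrict $\nu$ and $Q_0$ to the $\lceil T/\tau\rceil$ \emph{grid times} $1,1+\tau,1+2\tau,\ldots$, which does not increase the divergence, and apply Lemma~\ref{lem:amplify}. Extend each path of the resulting code by holding it constant between grid times. This adds at most $(\tau-1)\rho$ to the radius.
\end{proof}

The second copy is needed because $K_n$ may be correlated with the first copy's own error. By strong convexity, \eqref{target} implies the accuracy hypothesis of the theorem with $\delta^2=2\epsilon/m$.

\section{The Optimal Cost of an Arbitrary Model}
\label{sec:main}

\subsection{The Regression Problem}

We match the bounds for linear regression, where
\[
\ell(\bw,(\bx,y))=\tfrac12(y-\ip{\bx}{\bw})^2,\qquad\bx\sim\mathcal{N}(\bm{0},\bm{I}),\qquad y\,|\,\bx\sim\mathcal{N}(\ip{\bx}{\bw_n^*},s_n^2).
\]
The noise levels $s_n\le s$ are unknown to the tracker. The cost of a tracker \emph{on a path} refers to $s_n=s$, for which B.1 holds. The excess risk is $\frac12\E\|\bw_n-\bw_n^*\|^2$, and $m=M=1$. We set $\delta=\sqrt{2\epsilon}$ and assume
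\begin{equation}
\label{regime}
16\delta\le R\le s.
\end{equation}
The second inequality bounds the signal-to-noise ratio.

Assumption A.2 holds with $\sigma=9s$. Indeed, $\ip{\ba}{\nabla_{\bw}\ell}$ is a product of two centered jointly Gaussian variables with standard deviations at most $\|\ba\|$ and $\sqrt5\,s$. It therefore has the law of $\lambda_1Z_1^2-\lambda_2Z_2^2$ with independent standard normal $Z_i$, where $\lambda_i\ge0$ and $\lambda_1+\lambda_2\le\sqrt5\,s\|\ba\|$. Now use $\log\E e^{\lambda(Z_i^2-1)}\le2\lambda^2$ for $|\lambda|\le1/4$.

For $\bar\rho\in(0,\infty]$, call a tracker \emph{$\bar\rho$-valid} if it achieves \eqref{target} on every regression sequence whose path has change at most $\bar\rho$. A finite $\bar\rho$ represents a known bound on the change, and $\bar\rho=\infty$ means that none is known. We assume $T\bar\rho\ge16\delta$ and define
\[
T_*\triangleq T\min\{1,\bar\rho/\delta\}\ge1.
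\]

\subsection{The Cost of Monitoring}

\begin{thm}
\label{thm:monitor}
Let $\bw^*$ be any path in the ball of radius $R/2$ with change at most $\bar\rho/2$. On this path, every $\bar\rho$-valid tracker satisfies
\[
\E\,\#\{n:K_n>0\}\ge cT_*\qquad\text{and}\qquad N\ge c\frac{s^2}{\epsilon}\sqrt{d}\,T_*.
\]
\end{thm}

\begin{proof}
Let $h=8\delta$, $W=\max\{1,\lceil2h/\bar\rho\rceil\}$ and $k=\lfloor s^2\sqrt{d}/(16h^2)\rfloor$. The horizon contains $\lfloor T/W\rfloor\ge T_*/34$ disjoint windows of $W$ consecutive times. It suffices to show that in each window the tracker draws more than $k$ samples with probability at least $1/2$.

Let $\bv$ be uniform on $\{\pm h/\sqrt{d}\}^d$. Let $\Pi_{\bv}$ be the law of $(\bx,e)$ with $\bx\sim\mathcal{N}(\bm{0},\bm{I})$ and $e\,|\,\bx\sim\mathcal{N}(\ip{\bx}{\bv},s^2-\|\bv\|^2)$, and define $\Pi_{\bm{0}}$ in the same way. Mehler's formula, with orthonormal Hermite polynomials $\psi_j$, gives
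\[
\frac{d\Pi_{\bv}}{d\Pi_{\bm{0}}}=\sum_{j\ge0}(h/s)^j\,\psi_j(\ip{\bx}{\bv}/h)\,\psi_j(e/s).
\]
The inner product in $L^2(\Pi_{\bm{0}})$ of the ratios for $\bv$ and $\bv'$ is thus $1/(1-t)$, where $t=\ip{\bv}{\bv'}/s^2$ and $|t|\le1/4$. For independent $\bv$ and $\bv'$ we have $t=h^2U/(s^2\sqrt{d})$, where $U$ is a sum of $d$ random signs divided by $\sqrt{d}$. Hence
\[
1+\chi^2\big(\E_{\bv}\Pi_{\bv}^{\otimes k}\,\big\|\,\Pi_{\bm{0}}^{\otimes k}\big)=\E(1-t)^{-k}\le\E e^{2k|t|}\le\E e^{|U|/8}\le(2\sqrt{e})^{1/8}<\tfrac54.
\]
The total variation distance between these two laws is therefore at most $1/4$.

Fix a window ending at time $n$, and let $a_i=\min\{1,(i-n+W)_+/W\}$. Consider the alternative sequence with minimizers $\bw_i^*+a_i\bv$ and noise variances $s^2-a_i^2h^2$. Its path lies in $\xSp$ and has change at most $\bar\rho$. It agrees with the original sequence before the window. Within the window, turn a pair $(\bx,e)$ into a sample at time $i$ by setting
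\[
y=\ip{\bx}{\bw_i^*}+a_ie+s\sqrt{1-a_i^2}\,Z
\]
with an independent standard normal $Z$. This produces the original sequence under $\Pi_{\bm{0}}$, and the alternative under $\Pi_{\bv}$.

Let $\mathcal{E}$ be the event that the tracker draws at most $k$ samples in the window and $\|\bw_n-\bw_n^*\|<4\delta$. It can be decided from $k$ pairs and independent randomness. Under each alternative, $\mathcal{E}$ implies an error above $4\delta$, so it has probability at most $1/16$ by Markov's inequality. Under the original sequence it then has probability at most $1/16+1/4$. A second use of Markov's inequality shows that at most $k$ samples are drawn with probability at most $3/8$.
\end{proof}

\subsection{Matching Bounds}

As in the cost approach of \cite{WBV}, let $K$ samples at one time cost $P_0\mathbf{1}_{\{K>0\}}+P_1K$, where $P_0,P_1\ge0$. Let $\mathrm{Cost}(\cC,\bar\rho)$ be the infimum, over $\bar\rho$-valid trackers, of the supremum over paths in $\cC$ of the expected total cost.

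We need a crude entropy bound. For all $\alpha>0$ and all integers $\tau\ge1$, a set $\cC$ of paths with change at most $\rho$ satisfies
\begin{equation}
\label{net}
H\big(\cC,\alpha+(\tau-1)\rho\big)\le d\Big\lceil\frac{T}{\tau}\Big\rceil\log\Big(3+\frac{2\tau\rho}{\alpha}\Big).
\end{equation}
To see this, at each grid time choose a point from an $\alpha$-net of the ball of radius $\tau\rho+\alpha$ about the previous choice. Hold it until the next grid time, and finally project the path onto $\xSp$.

\begin{thm}
\label{thm:main}
Assume \eqref{regime} and $T\bar\rho\ge16\delta$. Let $\cC$ be any nonempty set of paths in the ball of radius $R/2$ with change at most $\min\{\delta,\bar\rho/2\}$. Define
\[
\Gamma(r)\triangleq P_0T_*+P_1\frac{s^2}{\epsilon}\Big(H(\cC,r)+\sqrt{d}\,T_*\Big).
\]
Then for every $\gamma\in(0,1)$,
\[
c_\gamma\,\Gamma\big((1+\gamma)\delta\big)\le\mathrm{Cost}(\cC,\bar\rho)\le C_\gamma\,\Gamma\big((1-\gamma)\delta\big).
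\]
One tracker attains the upper bound for all $P_0$ and $P_1$.
\end{thm}

\begin{proof}
Let $\tau=1+\lfloor\gamma\delta/(8\bar\rho)\rfloor$ and $T'=\lceil T/\tau\rceil$. Then $T'\le9T_*/\gamma$, and a path with change at most $\bar\rho$ moves by at most $\gamma\delta/8$ in $\tau-1$ steps.

\emph{Upper bound.} Take the uniform code on a smallest $(1-\gamma)\delta$-cover of $\cC$, and restrict it to the $T'$ grid times. Run the tracker of Theorem~\ref{thm:upper} at those times, with target $(1-\gamma/8)^2\epsilon$ and parameter $\gamma/2$. Keep the last output at all other times. On any path with change at most $\bar\rho$, the root mean square error is at most $(1-\gamma/8)\delta+\gamma\delta/8=\delta$, so this tracker is $\bar\rho$-valid. The radius in Theorem~\ref{thm:upper} is $\sqrt{1-\gamma/2}\,(1-\gamma/8)\delta\ge(1-\gamma)\delta$. That theorem bounds the number of samples, and the fixed cost is at most $P_0T'$.

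\emph{Lower bound.} Fix a $\bar\rho$-valid tracker, and let $\bar{N}$ be the supremum of $N$ over $\cC$. Theorem~\ref{thm:monitor} shows that the expected fixed cost is at least $cP_0T_*$ on every path in $\cC$, and that $\sqrt{d}\,T_*\le C\epsilon\bar{N}/s^2$. It remains to prove, for finite $\bar{N}$, that
\begin{equation}
\label{remains}
H\big(\cC,(1+\gamma)\delta\big)\le C_\gamma\Big(\frac{\epsilon}{s^2}\bar{N}+\sqrt{d}\,T_*\Big).
\end{equation}
Let $\rho=\min\{\delta,\bar\rho/2\}$. Theorem~\ref{thm:converse} with parameter $\gamma/4$ gives one code $Q$ such that, for all $\bw^*\in\cC$,
\[
L_Q\big(\bw^*,(1+3\gamma/8)\delta\big)\le\Lambda\triangleq\frac{4}{\gamma}\Big(\frac{56\epsilon}{s^2}\bar{N}+2T'\Big).
\]

We turn $Q$ into a cover by random selection. Since $\tau\rho\le2\delta$, the bound \eqref{net} with $\alpha=\gamma\delta/8$ gives a cover of $\cC$ of radius $\gamma\delta/4$ and logarithmic size at most $T'd\log(35/\gamma)$. Choose one member of $\cC$ from each of its tubes that meets $\cC$. This gives a set $\mathcal{D}\subset\cC$, no larger than the cover, that approximates $\cC$ to within $\gamma\delta/2$.

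Draw $\lceil e^{\Lambda}(1+\log|\mathcal{D}|)\rceil$ independent paths from $Q$. The probability that none is within $(1+3\gamma/8)\delta$ of a given member of $\mathcal{D}$ is at most $1/(e|\mathcal{D}|)$. Some draw therefore serves every member of $\mathcal{D}$, and it covers $\cC$ at radius $(1+\gamma)\delta$. Thus
\[
H\big(\cC,(1+\gamma)\delta\big)\le\Lambda+\log\big(2+T'd\log(35/\gamma)\big),
\]
which implies \eqref{remains}.
\end{proof}

Taking $P_0=0$, $P_1=1$ and $\bar\rho=\infty$ gives \eqref{headline}. The same proof allows change up to $\min\{a\delta,\bar\rho/2\}$ for any fixed $a$, with $c_\gamma$ then depending on $a$.

\section{Extensions for Machine Learning Applications}
\label{sec:ext}

\subsection{Selecting Among Trackers}

In practice there are many candidate rules, built on different models, different guesses of $\rho$, or different regularization parameters. The cross-validation scheme of \cite{WBV} runs several rules in parallel and draws the largest of their requests. We can instead pay for the cheapest rule that happens to succeed.

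\begin{cor}
Consider the regression problem under \eqref{regime}. Let $\mathcal{A}_1,\mathcal{A}_2,\ldots$ be arbitrary trackers, let $\pi_i>0$ sum to one, and let $\gamma\in(0,1)$. There is a tracker with excess risk at most $(1+\gamma)\epsilon$ at all times on all sequences, with the following property. On every path with change at most $\delta$, and for every $i$ such that $\mathcal{A}_i$ achieves \eqref{target} on that path with $N_i$ expected samples,
\[
N\le C_\gamma\Big(N_i+\frac{s^2}{\epsilon}\Big(\log\frac{1}{\pi_i}+\sqrt{d}\,T\Big)\Big).
\]
\end{cor}

\begin{proof}
Let $Q_i$ be the code that Theorem~\ref{thm:converse} assigns to $\mathcal{A}_i$ with $\tau=1$. Set $Q=\sum_i\pi_iQ_i$, so that $L_Q\le L_{Q_i}+\log(1/\pi_i)$. Apply Theorem~\ref{thm:upper} with target $(1+\gamma)\epsilon$ and parameter $\gamma/4$. Its radius is at least $(1+\gamma/10)\delta$, and Theorem~\ref{thm:converse} bounds $L_{Q_i}$ at that radius.
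\end{proof}

If $\mathcal{A}_i$ is itself $\infty$-valid and the path lies in the ball of radius $R/2$, then Theorem~\ref{thm:monitor} allows the term $\sqrt{d}\,T$ to be dropped.

\subsection{Large Changes}

The upper bound in \eqref{headline} does not require slow change. For convex models, such as those given by norm constraints on the increments or on higher differences, the lower bound also survives up to one logarithm.

\begin{thm}
\label{thm:jumps}
Assume \eqref{regime}, and let $\cC$ be a nonempty convex set of paths in the ball of radius $R/2$, with no bound on the change. For every $\infty$-valid tracker, the supremum $\bar{N}$ of $N$ over $\cC$ satisfies
\[
\bar{N}\ge c\frac{s^2}{\epsilon}\Big(\frac{H(\cC,4\delta)}{\log(R/\delta)}+\sqrt{d}\,T\Big).
\]
\end{thm}

\begin{proof}
Theorem~\ref{thm:monitor} gives the second term. Fix $\bu\in\cC$, and let $Q_0$ be the law of the outputs on the path $\bu$. For $\bw^*\in\cC\cap B(\bu,8\delta)$, the law $\nu$ of the outputs on $\bw^*$ satisfies $\KL{\nu}{Q_0}\le64\epsilon\bar{N}/s^2$ by the chain rule. Lemma~\ref{lem:amplify} with $\gamma=1$ gives one code under which all the tubes $B(\bw^*,2\delta)$ have mass at least $e^{-\Lambda}$, where
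\[
\Lambda=448\epsilon\bar{N}/s^2+2T\le C\epsilon\bar{N}/s^2.
\]
A subset of $\cC\cap B(\bu,8\delta)$ with pairwise uniform distances above $4\delta$ thus has at most $e^\Lambda$ elements.

For $t\ge8\delta$, shrinking toward $\bu$ by the factor $8\delta/t$ maps $\cC\cap B(\bu,t)$ into $\cC\cap B(\bu,8\delta)$. Hence $\cC\cap B(\bu,t)$ is covered by at most $e^\Lambda$ tubes of radius $t/2$ centered in $\cC$. Start from radius $4\delta\cdot2^j$ with $j=\lceil\log_2(R/(4\delta))\rceil$ and halve it $j$ times. This gives $H(\cC,4\delta)\le j\Lambda$.
\end{proof}

The logarithm is necessary. For large $R/\delta$, the set of all paths in the ball has entropy of order $dT\log(R/\delta)$, while $Cs^2dT/\epsilon$ samples always suffice by \eqref{sgd}.

\subsection{An Efficient Tracker That Needs No Model}
\label{sec:efficient}

The tracker of Theorem~\ref{thm:upper} maintains a measure on paths and is not efficient in general. Many models, including \eqref{change}, do not depend on the choice of orthonormal coordinates. Any such model that contains $\bw^*$ also contains its \emph{orbit}
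\[
\mathcal{O}(\bw^*)\triangleq\{(\bm{U}\bw_1^*,\ldots,\bm{U}\bw_T^*):\bm{U}\text{ orthogonal}\}.
\]
The next tracker uses only SGD and orthogonal projections, and it adapts to the entropy of the orbit. We use the Gilbert--Varshamov bound in the following form: the unit sphere of $\mathbb{R}^k$ contains at least $e^{k/8}$ points at pairwise distance at least one. It follows from a greedy choice in $\{\pm k^{-1/2}\}^k$ and Hoeffding's inequality.

\begin{thm}
\label{thm:efficient}
Let $r=\sqrt{\epsilon/(8\kappa M)}$. There is a tracker that uses one gradient and $O(d^2)$ further operations per sample, achieves \eqref{target} on every sequence satisfying A.1--A.2, and has
\[
N\le C\kappa^2\frac{\sigma^2}{m\epsilon}\Big(\Big(1+\frac{T}{d}\Big)H\big(\mathcal{O}(\bw^*),r/4\big)+\sqrt{d}\,T\Big).
\]
\end{thm}

\begin{proof}
Write $D=\sigma^2/(m\epsilon)$ and $H=H(\mathcal{O}(\bw^*),r/4)$. The tracker keeps a subspace $V$, initially $\{\bm{0}\}$. At time $n$ it runs the stopping rule with $\beta=1/24$. It takes $j_0$ to be the first index below $J$ with $b_{j_0}\ge32\kappa D(\dim V+1)$, or $j_0=J$ if there is none. The candidate in round $j$ comes from $b_j$ steps of SGD on $\xSp\cap V$. Lemma~\ref{lem:stop} gives \eqref{target}. Let $K_n'$ be the number of samples used in these rounds.

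Call time $n$ \emph{near} if $\bw_n^*$ is within $r$ of $V$ at the start of that time, and \emph{far} otherwise. At a near time, smoothness and \eqref{sgd} show that each candidate has expected excess risk at most $Mr^2/2+\epsilon/(16\kappa)=\epsilon/(8\kappa)$. By \eqref{qsandwich} and Markov's inequality it is bad with probability at most $1/7$, so it is rejected with probability at most $1/4$. Since $b_{j+1}\le2b_j$, the conditional mean of $K_n'$ is at most $6b_{j_0}$. We can therefore fix $C_1=C\kappa$ such that $K_n'\le C_1Dd$ always, and
\begin{equation}
\label{near}
\E[K_n'\mid\text{past}]\le C_1D(\sqrt{d}+\dim V)\qquad\text{at near times}.
\end{equation}

Let $\lambda=1/(2C_1D(d+T))$. After the rounds, the tracker performs a \emph{refresh} with probability $\lambda K_n'\le1$. A refresh runs SGD on $\xSp$ with $\lceil C\kappa^2Dd\rceil$ fresh samples and adds the result $\hat{\bw}_n$ to the span $V$. By \eqref{sgd} and strong convexity, we can choose this constant so that $\E\|\hat{\bw}_n-\bw_n^*\|^2\le r^2/128$. With conditional probability at least $1/2$, the refresh is then \emph{accurate}, meaning that $\|\hat{\bw}_n-\bw_n^*\|\le r/8$.

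We claim that every run has at most $16H/d$ accurate refreshes at far times. Let these occur at $n_1<\cdots<n_k$. Each $\hat{\bw}_{n_i}$ is farther than $7r/8$ from the span of its predecessors. So $k\le d$, and the Gram--Schmidt basis $\be_1,\ldots,\be_k$ of these vectors has $|\ip{\hat{\bw}_{n_i}}{\be_i}|>7r/8$. Build orthogonal maps $\bm{U}$ by choosing $\bm{U}\be_i$, for $i=1,\ldots,k$ in turn, from a Gilbert--Varshamov set in the orthogonal complement of the earlier choices. This gives at least
\[
\prod_{i=1}^ke^{(d-i+1)/8}\ge e^{dk/16}
\]
maps. If the choices for $\bm{U}$ and $\bm{U}'$ first differ at index $i$, then $\|(\bm{U}-\bm{U}')\hat{\bw}_{n_i}\|>7r/8$, and hence $\|(\bm{U}-\bm{U}')\bw_{n_i}^*\|>5r/8$. No tube of radius $r/4$ contains two of the corresponding paths. So $H\ge dk/16$, as claimed.

Let $S=\E\sum_nK_n'$, and split it as $S_{\rm near}+S_{\rm far}$. The expected number of refreshes is $\lambda S$, which bounds $\E\dim V$ at all times. By \eqref{near},
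\[
S_{\rm near}\le C_1DT(\sqrt{d}+\lambda S)\le C_1D\sqrt{d}\,T+S/2.
\]
The claim gives $\lambda S_{\rm far}/2\le16H/d$. Hence $S\le2C_1D\sqrt{d}\,T+64H/(\lambda d)$. The refreshes add $\lambda S\lceil C\kappa^2Dd\rceil\le C\kappa S$ samples in expectation, which completes the proof.
\end{proof}

For regression with $T\le d$, this tracker is optimal on each slow path in the following sense. Take any path with change at most $\delta$ in the ball of radius $R/2$. Take any competitor that is $\infty$-valid for the target $\epsilon/576$, even one designed with knowledge of that entire path up to rotation. Since $r/4=\delta/16$, Theorem~\ref{thm:main} with $\gamma=1/2$ shows that on some rotation of the path the competitor needs a constant fraction of the bound in Theorem~\ref{thm:efficient}.

\section{Examples}
\label{sec:examples}

Theorem~\ref{thm:main} reduces each model to a counting problem. We apply it with $\gamma=1/2$ to paths in the ball of radius $R/2$, and take $0<\rho\le\min\{\delta,\bar\rho/2\}$.

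\subsection{Bounded Change in an Unknown Subspace}

Let $\cC$ consist of the paths with change at most $\rho$ that lie in some subspace of dimension $k$. A path can go from the origin to any of $e^{k/8}$ points of norm $4\delta$, at pairwise distance at least $4\delta$, and return within $10\delta/\rho$ steps. Concatenating such excursions gives
\begin{equation}
\label{excursions}
H(\cC,3\delta/2)\ge\frac{k}{8}\Big\lfloor\frac{T\rho}{10\delta}\Big\rfloor.
\end{equation}
For an upper bound, describe an orthonormal basis of the subspace to within $\delta/(2R)$ in operator norm. Describe the coordinates by \eqref{net} in dimension $k$, with $\alpha=\delta/8$ and $\tau=1+\lfloor\delta/(8\rho)\rfloor$. This gives
\[
H(\cC,\delta/2)\le dk\log(1+4R/\delta)+k(1+8T\rho/\delta)\log21.
\]
As $T\to\infty$, the optimal number of samples per time step is therefore of order
\[
\frac{s^2}{\epsilon}\Big(k\frac{\rho}{\sqrt{\epsilon}}+\sqrt{d}\min\Big\{1,\frac{\bar\rho}{\sqrt{\epsilon}}\Big\}\Big).
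\]
The case $k=d$ is the model \eqref{change} of \cite{WBV}. There, knowing a bound on the change improves the order of the sample size only if $\rho\ll\sqrt{\epsilon/d}$. For $k\le\sqrt{d}$, following the minimizer costs no more than monitoring it.

This example also shows that the factor $T/d$ in Theorem~\ref{thm:efficient} is needed when $d$ and $T/d$ are large. For $R=16\delta$, a net of the orthogonal group shows that every orbit has entropy at most $Cd^2$ at radius $\delta/16$. Yet by \eqref{excursions} with $k=d$ and $\rho=\delta$, every $\infty$-valid tracker needs $cs^2dT/\epsilon$ samples on some path.

\subsection{Sparse Change}

Let $\cC$ consist of the paths with $\|\bw_n^*-\bw_{n-1}^*\|_1\le\rho$, where $\rho=\delta/\log(2d+2)$, and let $\bar\rho=\infty$. Follow a path by moving one coordinate by $a=\delta/(2\sqrt{d})$ whenever its error is at least $a$. The Euclidean error at each time is then below $\delta/2$. Each move lowers the $\ell_1$ error by $a$, so there are at most $T\rho/a$ moves. Recording the moves and the advances of time, with a blank symbol for padding, gives
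\[
H(\cC,\delta/2)\le(T+T\rho/a)\log(2d+2)\le C\sqrt{d}\,T.
\]
The optimal number of samples per step is thus of order $s^2\sqrt{d}/\epsilon$. The same bound $\rho$ in the Euclidean norm requires order $s^2d/(\epsilon\log d)$ for large $d$ and $T$.

\section{Conclusion}

We showed that keeping the excess risk below a target under slow change is equivalent to compressing the path of the minimizers, apart from an explicit cost of monitoring. For linear regression this determines the optimal number of samples, and the optimal budget with fixed costs, for every model of slow change up to constant factors. The upper bound holds for smooth strongly convex losses, and the reduction from trackers to codes holds for every family satisfying B.1. We have not determined the best dependence on the condition number, the complexity of nonconvex models with large changes, or which codes admit efficient trackers.

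\end{document}
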